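# The Best-Known Rate of Clipped DP-SGD Is Optimal among Polynomial-Query Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private stochastic gradient descent (DP-SGD) with adaptive sigmoid clipping reduces the squared gradient norm of a smooth non-convex loss to order $\sqrt d/(N\epsilon)$ under symmetric gradient noise. Here $N$ is the number of samples and $d$ is the dimension. The known lower bound for general private algorithms is only the square of this quantity.

We close this gap, up to logarithmic factors, for $d\ge N$ and all algorithms that evaluate the sample losses at polynomially many points. The lower bound holds for Gaussian gradient noise, and only the final model is required to be private. We also extend the guarantee of sigmoid clipping to reused i.i.d. samples, which yields matching bounds for the population loss at small $\epsilon$. For individually smooth losses, our construction shows that the rate $(\sqrt d/(N\epsilon))^{2/3}$ for the training gradient norm is optimal in the same class of algorithms.

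## 1 Introduction

DP-SGD [1] protects individual samples by clipping their gradients and perturbing the sum. Moradi Kalarde et al. [15] introduced adaptive sigmoid (AdaSig) clipping. Their Theorem 7.5 bounds the average squared gradient norm of DP-SGD-AdaSig after $T$ iterations by

$$O\left(r\sqrt{\beta F}\left(\frac1{\sqrt T}+\frac{\sqrt{d\log(1/\delta)}}{N\epsilon}\right)\right).\tag{1}$$

Here $\beta$ is the smoothness constant, $F$ is the initial optimality gap, and $r$ bounds both the gradient and the scale of its symmetric noise.

Other clipping rules give the same privacy term, which raises the question of whether it is inherent. Counting noisy gradient releases does not settle this. An algorithm may compute exact gradients, hide its entire trajectory, and release a single vector.

We show that such algorithms cannot do better either, unless they make super-polynomially many queries. Our contributions are as follows.

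- We extend (1) to an i.i.d. training set that is reused across iterations, at an additive cost $O(r^2(\epsilon^2+\delta))$.
- We prove a lower bound $\tilde\Omega(r\sqrt{\beta Fd}/(N\epsilon))$ for $d\ge N$. This is our main result. It has the same polynomial dependence on every parameter as the privacy term in (1).
- For individually smooth losses, we prove a lower bound that matches the variance-reduced method of [3].

## 2 Related Work

**Convergence with clipping.** Chen et al. [8] and Bu et al. [5] use symmetry to control the clipping bias, and [15] carries this analysis over to AdaSig. These works do not prove that their rates are optimal.

**Private stationary points.** Let $\varrho=\sqrt d/(N\epsilon)$. For Lipschitz and smooth sample losses, Arora et al. [3] attain training gradient norm $\tilde O(\varrho^{2/3})$ and prove the lower bound $\Omega(\varrho)$. They also give an informal argument, based on [2], against faster methods that privatize every gradient query. Lowy et al. [13] improve the upper bound for $d<N\epsilon$ by searching an exponentially large net. Menart and Nikolov [14] prove query lower bounds for convex problems with private oracles. Our bound imposes no privacy requirement on the queries or their answers.

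**Techniques.** We use fingerprinting [6, 9], generalization from privacy [10], and random embeddings of manifolds [4]. Hidden random directions combined with a quadratic regularizer come from [7]. Encoding a computation in a loss landscape follows the spirit of [11], and our simulation argument resembles generic-group proofs [16].

The new ingredient is a loss whose stationary points record, in a form the algorithm cannot read, how its hidden queries correlated with one training sample.

## 3 Preliminaries

The training set $\mathcal D=(z_1,\dots,z_N)$ consists of i.i.d. samples. Define

$$L(\theta)=\mathbb E\,\ell(\theta;z),\qquad L_{\mathcal D}(\theta)=\frac1N\sum_{i}\ell(\theta;z_i),\qquad\theta\in\mathbb R^d.$$

Throughout, $0<\epsilon\le1$.

**Definition 3.1.** A *$Q$-query algorithm* $\mathcal A$ adaptively chooses at most $Q$ points. At each point it receives the exact values and gradients of all $N$ sample losses, to which it has no other access. It then outputs $\hat\theta$. Its computation is unrestricted.

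The algorithm is *$(\epsilon,\delta)$-DP* if

$$\Pr\{\mathcal A(\mathcal D)\in\mathcal O\}\le e^\epsilon\Pr\{\mathcal A(\mathcal D')\in\mathcal O\}+\delta$$

for every event $\mathcal O$ and every two tuples of losses that differ in one entry.

Privacy under adding or removing a sample implies this definition after a constant-factor change in $(\epsilon,\delta)$. Integrating the tails of the positive and negative parts of a bounded function $f$ gives

$$\big|\mathbb Ef(\mathcal A(\mathcal D))-\mathbb Ef(\mathcal A(\mathcal D'))\big|\le2\epsilon\,\mathbb E|f(\mathcal A(\mathcal D'))|+2\delta\sup|f|.\tag{2}$$

We impose the conditions of [15] on the population.

**Assumption 3.2.** $L(0)-\inf L\le F$, and $L$ is $\beta$-smooth.

**Assumption 3.3.** $\|\nabla L(\theta)\|\le r$ for all $\theta$.

**Assumption 3.4.** For each fixed $\theta$, the noise $\Delta=\nabla\ell(\theta;z)-\nabla L(\theta)$ is centrally symmetric, and $\Pr\{\|\Delta\|\le r\}\ge3/4$.

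## 4 Convergence Analysis and Optimality

In [15], symmetry is assumed conditionally on the current iterate. Assumption 3.4 does not imply this once samples are reused, so we first extend the upper bound.

**Theorem 4.1.** *Let Assumptions 3.2–3.4 hold. Run DP-SGD-AdaSig from $\theta_0=0$ with the parameters of [15, Theorem 7.5], for gap $F$ and budget $(\epsilon/2,\delta/4)$. It is $(\epsilon,\delta)$-DP, and*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla L(\theta_t)\|^2=O\left(r\sqrt{\beta F}\Big(T^{-1/2}+\varrho\sqrt{\log(4/\delta)}\Big)+r^2(\epsilon^2+\delta)\right).$$

*Proof.* See Appendix A. ∎

**Theorem 4.2 (Main result).** *There is an absolute constant $C$ with the following property. Let $N\le d$, $\delta\le1/N$, $\beta F\le r^2$, and $\Lambda=\log(3dQ)$. Let $\mathcal A$ be any $(\epsilon,\delta)$-DP $Q$-query algorithm.*

*(i) Suppose that $C\Lambda^C\varrho\le\sqrt{\beta F}/r$. There is a population with Gaussian gradient noise, satisfying Assumptions 3.2–3.4, such that with probability at least $1/2$,*

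$$\min\big\{\|\nabla L(\hat\theta)\|^2,\|\nabla L_{\mathcal D}(\hat\theta)\|^2\big\}\ge\frac{r\sqrt{\beta F}}{C\Lambda^C}\cdot\frac{\sqrt d}{N\epsilon}.$$

*(ii) Suppose that $C\Lambda^C\varrho\le\beta F/r^2$. There is such a population for which, with probability at least $1/2$, all $N$ sample losses are $r$-Lipschitz and $\beta$-smooth, $L_{\mathcal D}(0)-\inf L_{\mathcal D}\le F$, and*

$$\min\big\{\|\nabla L(\hat\theta)\|,\|\nabla L_{\mathcal D}(\hat\theta)\|\big\}\ge\frac1{C\Lambda^C}\left(\frac{\sqrt{r\beta Fd}}{N\epsilon}\right)^{2/3}.$$

*Privacy is needed only on tuples of $r$-Lipschitz losses, which in (ii) are also $\beta$-smooth.*

*Proof.* See Appendices B–E. ∎

**Corollary 4.3.** *Let $\delta=N^{-c}$ and $Q=d^{c'}$, where $c\ge1$ is fixed and $c'$ is a sufficiently large constant. Under the conditions of the respective parts of Theorem 4.2, the minimax rates over private $Q$-query algorithms are as follows.*

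1. *Under Assumptions 3.2–3.4, if $\epsilon^2+\delta\le\varrho\sqrt{\beta F}/r$, the rate for $\mathbb E\|\nabla L(\hat\theta)\|^2$ is $\tilde\Theta(r\sqrt{\beta F}\varrho)$. DP-SGD-AdaSig attains it.*
2. *For $r$-Lipschitz, $\beta$-smooth sample losses, the rate for $\mathbb E\|\nabla L_{\mathcal D}(\hat\theta)\|$ is $\tilde\Theta((\sqrt{r\beta F}\varrho)^{2/3})$.*

*Proof.* Theorem 4.2 gives both lower bounds. The first upper bound is Theorem 4.1 with $T=N^2$. The second is the polynomial-query guarantee $\tilde O((\sqrt{r\beta F}\varrho)^{2/3}+r\varrho)$ of [3]. Its last term is dominated because $\varrho\le\beta F/r^2$. ∎

## 5 Overview of the Hard Instance

The loss contains $S$ mean-estimation problems, called blocks. Each has dimension nearly $d$, and all of them share one workspace. Solving a block yields a short random key, and every approximate stationary point contains a key for every block.

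Each key secretly encodes the correlation between the query that produced it and one target sample. The output therefore carries the fingerprinting statistic of about $Sd$ estimated coordinates, although it has only $d$ coordinates itself. This forces the factor $\sqrt S$ that DP-SGD pays through composition.

Periodic "clock" variables schedule the use of the workspace without creating other stationary points.

## 6 Conclusion and Limitations

The privacy term of the AdaSig guarantee cannot be improved polynomially by a polynomial-query algorithm when $d\ge N$. We do not settle the case $N>d$ or the case of exponentially many queries. The population bounds match only in the range of $\epsilon$ given in Corollary 4.3(1), whereas Theorem 4.2 and Corollary 4.3(2) include constant $\epsilon$.

Our instances are symmetric in distribution. The lower bound makes no claim about exactly symmetric finite training sets, or about noise that is redrawn at each evaluation.

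# APPENDIX

Appendix A proves the upper bound. Appendix B constructs the hard instance, and Appendix C analyzes its stationary points. Appendix D limits what the queries reveal. Appendix E completes the proof of Theorem 4.2.

## A Proof of Theorem 4.1: Reused Samples

The AdaSig clipping map is $\psi_\alpha(v)=\tanh(\alpha\|v\|/2)\,v/\|v\|$. Set

$$f_t(z)=\langle\nabla L(\theta_t),\psi_{\alpha_t}(\nabla\ell(\theta_t;z))\rangle.$$

We use three facts from [15].

- The sequence $(\theta_t,\alpha_t)$ is private under adding or removing a sample. With our budget, it is $(\epsilon,\delta)$-DP under replacement.
- The slope satisfies $\alpha_t=\Theta(1/r)$ (their Lemma E.9).
- Their inequality (39), whose proof does not use symmetry, gives the following for learning rate $\lambda$ and $V=1+O(T\varrho^2\log(4/\delta))$:

$$\mathbb E[L(\theta_{t+1})-L(\theta_t)]\le-\frac\lambda N\sum_i\mathbb Ef_t(z_i)+\beta\lambda^2V.\tag{3}$$

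The Jacobian of $\psi_\alpha$ at $v$ is at least $(\alpha/2)\operatorname{sech}^2(\alpha\|v\|/2)I$. For $\|g\|\le r$ and $\Delta$ as in Assumption 3.4, we therefore recover the alignment bound of [15]:

$$\mathbb E\langle g,\psi_\alpha(g+\Delta)\rangle=\tfrac12\mathbb E\langle g,\psi_\alpha(\Delta+g)-\psi_\alpha(\Delta-g)\rangle\ge\tfrac{3\alpha}8\operatorname{sech}^2(\alpha r)\|g\|^2.$$

This bound applies to $z_i$ in the run where $z_i$ has been replaced by an independent copy. Since $|f_t|\le\|\nabla L(\theta_t)\|\le r$, inequality (2) gives, for a constant $c>0$,

$$\begin{aligned}\mathbb Ef_t(z_i)&\ge\frac cr\mathbb E\|\nabla L(\theta_t)\|^2-2\epsilon\,\mathbb E\|\nabla L(\theta_t)\|-2r\delta\\&\ge\frac c{2r}\mathbb E\|\nabla L(\theta_t)\|^2-\frac{2r\epsilon^2}c-2r\delta.\end{aligned}$$

Substitute this into (3), sum over $t$, and use $\lambda=\sqrt{F/(\beta TV)}$. ∎

## B Construction of the Hard Instance

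We work at unit scale and rescale in Appendix E. The symbol $\mathcal P$ denotes a bound $C\Lambda^C$, where the absolute constant $C$ may change between occurrences. A function is *tame* if its value, its gradient, and the Lipschitz constant of its gradient are bounded by $\mathcal P$.

### B.1 Parameters

Fix a smooth nondecreasing function $\vartheta$ that equals $0$ on $(-\infty,1/3]$, equals $1$ on $[2/3,\infty)$, and has $\vartheta'\le6$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals $1$ on $[1/3,2/3]$. Set

$$\begin{gathered}M=(3dQ)^5,\qquad J=\lceil40\log_2M\rceil,\qquad m=\lfloor d/(CJ^2)\rfloor,\\W_1=12+2\cdot10^4\|\chi'\|_\infty,\qquad W_2=(J+2)W_1,\qquad W_3=400W_2,\\W=CW_3,\qquad R=10^4W,\qquad k=\lceil CR^6\Lambda\rceil,\qquad\tau=\frac1{50R^2},\\\sigma=\frac{C_*N\epsilon}{\tau^2\sqrt{mS}},\qquad\sigma_1=200R\sigma\sqrt{d/m}.\end{gathered}$$

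Each constant is chosen sufficiently large, in the order displayed. The number of blocks $S$ satisfies

$$C_1\Lambda^{C_1}\le S\le1/\varrho,\tag{4}$$

where $C_1$ is chosen last. Since $N\le d$, we have $S\le\sqrt d$ and $\sigma_1^2/N\le\mathcal P/S$. Hence

$$N\epsilon\ge\sqrt{mS},\qquad1\le\sigma\le\sigma_1\le\frac{\sqrt N}{20R}.\tag{5}$$

Moreover, $m$ and $\sqrt d$ exceed every fixed polylogarithmic quantity used below.

### B.2 Preliminaries

**Lemma B.1 (Encoding).** *There are an absolute constant $\eta\in(0,1)$, a dimension $D=O(mJ)$, and a map $\Gamma$ from the ball of radius $2^{J+3}$ in $\mathbb R^m$ to the ball of radius $2$ in $\mathbb R^D$ with the following properties.*

*The first three derivatives of $\Gamma$ are $O(1)$. If $\|a\|<2^{J+2}$ and $\|p-\Gamma(a)\|<3\eta$, then $\pi(p)=\arg\min_b\|p-\Gamma(b)\|$ is unique and $\|\pi(p)-a\|\le1/10$. On the set of such $p$, the first two derivatives of $\pi$ are $O(1)$.*

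*Proof.* Let $\Phi$ be the Hilbert-space feature map of the kernel $e^{-\|a-b\|^2/2}$. For a unit vector $e$, we have $\|\partial_e^q\Phi(a)\|^2=(2q-1)!!$.

Let $\mathcal K$ consist of the vectors $\Phi(a)-\Phi(b)$ and $\partial_e^q\Phi(a)$, for $0\le q\le3$ and $a,b$ in the ball. This set is compact and has radius $O(1)$. Its covering number at scale $s\le1$ is at most $(C2^J/s)^{2m}$. Dudley's inequality gives

$$\gamma(\mathcal K):=\mathbb E\sup_{x\in\mathcal K}|\langle\mathbf g,x\rangle|=O(\sqrt{mJ})$$

for a standard Gaussian $\mathbf g$.

The matrix deviation inequality [12] states that a standard Gaussian matrix $A$ with $D$ rows satisfies

$$\mathbb E\sup_{x\in\mathcal K}\big|\|Ax\|-\sqrt D\|x\|\big|\le C\gamma(\mathcal K).$$

Apply it after a sufficiently accurate finite-dimensional projection. For any fixed $c_0>0$, we obtain a linear map into $\mathbb R^D$, with $D=O(mJ)$, that preserves norms on $\mathcal K$ up to an additive $c_0$. Let $\Gamma$ be its composition with $\Phi$.

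The derivative bounds follow by polarization, and $\|\partial_e\Gamma\|\ge1/2$. For small $c_0$ and an absolute $c>0$, we also have

$$\|\Gamma(a)-\Gamma(b)\|\ge c\min\{\|a-b\|,1\}.$$

This follows from Taylor's theorem for nearby points and from norm preservation for the others.

Every minimizer defining $\pi(p)$ is therefore within $6\eta/c$ of $a$. For small $\eta$, the Hessian of $\frac12\|p-\Gamma(\cdot)\|^2$ on this ball is at least $(1/4-O(\eta))I\succeq I/8$. This gives uniqueness, and the implicit function theorem gives the derivative bounds. ∎

Define

$$\operatorname{cut}(p)=\Big(1-\vartheta\big(\|p-\Gamma(\pi(p))\|^2/(4\eta^2)\big)\Big)\Big(1-\vartheta\big(\|\pi(p)\|-2^{J+1}\big)\Big).$$

We extend it, and every product containing it, by zero outside the domain of $\pi$. Its first two derivatives are $O(1)$.

Next, take functions $c_0,\dots,c_{q-1}$ whose sum is a constant $qB>0$, and arbitrary functions $P_0,\dots,P_{q-1}$. For $\varphi=j+s$ with $0\le j<q$ and $0\le s\le1$, define

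$$\operatorname{Clock}_B(\varphi)=-B\varphi+\sum_{i<j}c_i+\vartheta(s)c_j+\chi(s)P_j.\tag{6}$$

It vanishes at $\varphi=0$ and $\varphi=q$, and its slope is $-B$ near every integer. It therefore extends smoothly to $\mathbb R$ with period $q$. We call $j$ the *stage*.

**Lemma B.2 (Clock).** *If $|\partial_\varphi\operatorname{Clock}_B|+\|\chi'\|_\infty|P_j|\le B/2$, then $s\in(1/3,2/3)$ and $c_j\ge B/12$.*

*Proof.* Differentiating (6) gives $\vartheta'(s)c_j\ge B/2$. ∎

Fix a smooth $2$-periodic function $\operatorname{ang}$ that equals $0$ on $[1/3,2/3]$ and a right angle on $[4/3,5/3]$. For $t\le S$, let

$$a_t=\cos^2(\operatorname{ang}\varphi_t)\prod_{s<t}\sin^2(\operatorname{ang}\varphi_s).$$

**Lemma B.3 (Block selection).** *We have $\sum_ta_t\le1$. Along every unit-speed line in $\mathbb R^S$, $\sum_t(|a_t'|+|a_t''|)=O(1)$.*

*Proof.* Write $o_s=\operatorname{ang}\varphi_s$ and $e=\bigotimes_s(\cos o_s,\sin o_s)$. Then $a_t=\|\Pi_te\|^2$ for mutually orthogonal coordinate projections $\Pi_t$, which proves the first claim.

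Let $e_s$ and $e_{ss'}$ be obtained by rotating the indicated factors by a right angle. These vectors are orthonormal, and

$$e'=\sum_so_s'e_s,\qquad e''=-\|o'\|^2e+\sum_so_s''e_s+2\sum_{s<s'}o_s'o_{s'}'e_{ss'}.$$

Since $\|o'\|$ and $\|o''\|$ are $O(1)$, so are $\|e'\|$ and $\|e''\|$. Cauchy–Schwarz finishes the proof. ∎

Finally, take $m+1$ cubic grids in $\mathbb R^m$ whose cubes have diameter $M^{-7}$. Shift them along the diagonal by multiples of $1/(m+1)$ of the side length. Identify each cube with its center $g$.

Each coordinate of a point is closer than $1/(2m+2)$ side lengths to a wall in at most one grid. Every point is therefore at least that deep inside some cube. Normalizing product bump functions gives a smooth partition of unity $(\omega_g)$. Each $\omega_g$ is supported inside its cube, and its first two derivatives are at most $M^8$ and $M^{16}$. Only centers with $\|g\|\le3$ will be used.

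### B.3 The Population

A *label* is an integer $n$ with $|n|\le M^7$. Write $\mathsf N_q=\mathcal N(0,I_q/q)$. For each block $t$, independently draw

- a mean $v_t\sim\mathsf N_m$;
- a *key* $u_{t,n}\sim\mathsf N_k$ and a mask $b_{t,n}\sim\mathsf N_k$ for each label;
- an integer $U_{t,g}$, uniform on $\{1,\dots,M^5\}$, for each cube.

The population also depends on *scores* $s_t$, which are chosen in Appendix E. They are $24$-Lipschitz functions on $\{\|g\|\le3\}$ with $|s_t|\le36$. Set

$$H_{t,g}=\lfloor M^6s_t(g)\rfloor+U_{t,g},\qquad h_t(Y)=\sum_g\omega_g(Y)H_{t,g}.$$

A sample $z$ is the finite collection of vectors

$$x_t=v_t+\sigma\xi_t,\qquad X_{t,g,n}=\langle g,x_t\rangle u_{t,n}+\frac{b_{t,n}}{4R}+\sigma_1\zeta_{t,n}+\frac{\zeta'_{t,g,n}}d.\tag{7}$$

Here $\xi_t\sim\mathsf N_m$ and $\zeta_{t,n},\zeta'_{t,g,n}\sim\mathsf N_k$ are independent and are drawn anew for each sample. Given the population, $z$ is Gaussian. Let $|z|$ be the largest norm among its vectors.

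The population is *good* if, for all indices,

$$\big|\|v_t\|^2-1\big|\le\frac1{2R},\qquad\|b_{t,n}\|\le2,\qquad\big|\langle u_{t,n},u_{t,n'}\rangle-\mathbf 1_{n=n'}\big|\le R^{-3}.$$

A value of $z$ is *regular* if, for all indices,

$$\big|\|x_t\|^2-1\big|\le1/R,\qquad\|X_{t,g,n}-\langle g,x_t\rangle u_{t,n}\|\le1/R.$$

The mean of a good population is regular. A training set is *typical* if its average is regular, all $|z_i|\le\mathcal P\sigma$, and

$$\|\xi_{i,t}\|\le2,\qquad\big\|[\xi_{1,t},\dots,\xi_{N,t}]\big\|_{\rm op}\le4\sqrt{d/m}\quad\text{for all }i,t.\tag{8}$$

By Gaussian concentration, (5), and a union bound, the population is good and the training set is typical with probability at least $1-M^{-2}$. Only the family $\zeta'$ has exponentially many members, namely $e^{O(m\Lambda)}$. Its largest norm is $O(\sqrt d)$ with the required probability, which the factor $1/d$ in (7) absorbs. The same estimates give $\mathbb E|z-\mathbb Ez|^2\le\mathcal P\sigma^2$ for a good population.

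### B.4 The Loss

The model consists of a shared workspace and $S$ block registers:

$$\theta=\big(y,p_1,\dots,p_J,\varphi;\ (w_t,\varphi_t)_{t\le S}\big),\qquad y\in\mathbb R^m,\quad p_j\in\mathbb R^D,\quad w_t\in\mathbb R^k.$$

Its dimension is $m+JD+1+S(k+1)\le d$. Any remaining coordinates are unused.

Before entering any expression other than the regularizer, the vectors $y$, $p_j$, and $w_t$ pass through smooth, $1$-Lipschitz radial maps with $O(1)$ second derivatives. These maps are the identity up to radius $3$, $3$, and $R$, respectively. Their ranges lie within twice these radii. We omit them from the notation.

**Workspace.** Let $Y=2^{-J}\pi(p_J)$ and $\operatorname{hat}(s)=\vartheta(s+1)-\vartheta(s)$. The weights $\operatorname{hat}(h-n)$ sum to one and vanish unless $n\in\{\lfloor h\rfloor,\lfloor h\rfloor+1\}$. For block $t$, define

$$\begin{aligned}P_0&=\|y\|^2-2\langle y,x_t\rangle+1,\\P_1&=\|p_1-\Gamma(2y)\|^2,\\P_j&=\|p_j-\operatorname{cut}(p_{j-1})\Gamma(2\pi(p_{j-1}))\|^2\qquad(2\le j\le J),\\P_{J+1}&=-\operatorname{cut}(p_J)\langle w_t,\tilde X_t\rangle,\end{aligned}$$

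where

$$\tilde X_t=\sum_{g,n}\omega_g(Y)\operatorname{hat}(h_t(Y)-n)X_{t,g,n}.$$

Let $A_j=\prod_{i=1}^j(1-\vartheta(P_i/\eta^2))$, with $A_0=1$, and set

$$c_0=W_3P_0,\qquad c_j=W_2(A_{j-1}-A_j)\quad(1\le j\le J),\qquad c_{J+1}=W_2A_J-c_0.$$

These sum to $(J+2)W_1$. Let $\Psi_t$ be the resulting clock (6) in $\varphi$, with $B=W_1$.

**Block registers.** We say that $w_t$ *carries* label $n$ if $\langle w_t,u_{t,n}\rangle>1$. Define

$$G_t(w_t)=\vartheta\Big(\sum_n(\langle w_t,u_{t,n}\rangle-1)_+^2\Big).$$

Let $K_t$ be the two-stage clock in $\varphi_t$ with $B=W$, increments $2W(1-G_t)$ and $2WG_t$, and no $P$-terms.

**Sample loss.** We define

$$\ell(\theta;z)=\sum_ta_t\Psi_t+\sum_tK_t+\operatorname{Reg}(\theta).\tag{9}$$

The regularizer vanishes at the origin and is specified by its gradients. Its gradient in $w_t$ is $\min\{1,R/\|w_t\|\}\,w_t/100$. Its gradient in each $p\in\{y,p_1,\dots,p_J\}$ is $W_4\vartheta(\|p\|-2)\,p/\|p\|$. The weight $W_4\le\mathcal P$ is fixed in the next proof.

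**Lemma B.4.** *For a good population, $\ell$ is affine in $z$. Its linear part has value, gradient, and smoothness constant at most $\mathcal P|z|$. The function $\ell(\cdot;0)$ is $\mathcal P$-smooth and $\mathcal P\sqrt S$-Lipschitz, and its optimality gap at the origin is at most $\mathcal PS$.*

*Proof.* The sample enters only through $P_0$ and $P_{J+1}$, and does so affinely.

The first two $Y$-derivatives of the weights in $\tilde X_t$, summed over $g$ and $n$, are at most $M^{35}$. The derivatives of $Y$ in $p_J$ are $O(2^{-J})=O(M^{-40})$. Thus $\Psi_t$ is tame when $|z|=O(1)$, and by Lemma B.3 so is $\sum_ta_t\Psi_t$. Choose $W_4$ to exceed, by more than $1$, the resulting gradient bound for regular $z$.

Any set of at most $9R^2$ keys of a block has a Gram matrix of norm at most $2$. A vector of norm at most $2R$ therefore carries at most $8R^2$ labels. It follows that $G_t$ and $K_t$ are tame, and that

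$$\nabla G_t=\sum_n\nu_nu_{t,n},\qquad\nu_n\ge0,\quad\|\nu\|_2\le12,\quad\|\nu\|_1\le36R.\tag{10}$$

The functions $K_t$ depend on disjoint variables. The regularizer is nonnegative and separable across registers. The stated bounds follow. ∎

## C Stationary Points of the Hard Instance

Call $\theta$ *complete* if every $w_t$ carries a label. Let $\gamma_0=\min\{\eta,W_3^{-1/2}\}/10$.

**Lemma C.1.** *If the population is good, $z$ is regular, and $\|\nabla\ell(\theta;z)\|\le\gamma_0$, then $\theta$ is complete.*

*Proof.* **Step 1: the registers are bounded.** The choice of $W_4$ forces $\|y\|<3$ and $\|p_j\|<3$.

Regularity gives $\|\tilde X_t\|\le5$, and (10) gives $\|\nabla G_t\|\le17$. The terms of (9) other than the regularizer thus have $w_t$-gradient at most $5+34W<R/100-1$. Hence $\|w_t\|<R$, and all radial maps are inactive.

Stationarity in $w_t$ now reads

$$\big\|w_t/100-e_t\tilde X_t-e_t'\nabla G_t\big\|\le\gamma_0,\qquad e_t\in[0,1],\quad e_t'\in[0,2W].\tag{11}$$

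By (10), $e_t'\langle\nabla G_t,u_{t,n}\rangle\ge-72W/R^2\ge-1/R$. Therefore $\langle w_t,u_{t,n}\rangle\ge-10^3$ for every label.

If $G_t<1$, all these inner products are below $2$. If $G_t=1$, then $\nabla G_t=0$, and (11) gives $\|w_t\|\le600$. In both cases $|\langle w_t,u_{t,n}\rangle|\le10^3$. Consequently, in every block, all $|P_j|\le10^4$ and $|\Psi_t|=O(W_3)$.

**Step 2: an incomplete point activates exactly one block.** Lemma B.3 gives $|\partial_{\varphi_t}K_t|\le\gamma_0+O(W_3)\le W/2$. By Lemma B.2, each block is in one of two states, with $\varphi_t$ taken modulo $2$:

- *off*, where $\varphi_t\in(1/3,2/3)$ and $G_t<1$;
- *on*, where $\varphi_t\in(4/3,5/3)$ and $G_t>0$.

If all blocks are on, then $\theta$ is complete. Otherwise, let $t$ be the first block that is off. Then $a_t=1$ and all other selection weights vanish. Lemma B.2, applied to $\Psi_t$, shows that its stage $j$ has $c_j\ge1$ and $\chi(s)=1$. We now rule out every stage.

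**Step 3: stages $0,\dots,J$.** At stage $0$, we have $\|y-x_t\|^2\ge1/W_3-1/R\ge1/(2W_3)$. The $y$-gradient of $\Psi_t$ is $2(y-x_t)$ times a factor of at least one. The regularizer adds a nonnegative multiple of $y$, and only if $\|y\|>2$. This addition has nonnegative inner product with $y-x_t$. The gradient norm therefore exceeds $\gamma_0$.

At a stage $1\le j\le J$, the inequality $c_j>0$ gives $P_j>\eta^2/3$. The only terms of $\Psi_t$ that involve $p_j$ are $P_j$ and $\vartheta(s)W_2A_{j-1}\vartheta(P_j/\eta^2)$. Both are nondecreasing in $P_j$, and the target of $p_j$ has norm at most $2$. The same argument gives a $p_j$-gradient of norm at least $2\sqrt{P_j}>\gamma_0$.

**Step 4: stage $J+1$.** Here $W_2A_J-W_3P_0\ge1$. Since $P_0\ge\|y-x_t\|^2-1/R$, we obtain $A_J>0$ and $\|y-x_t\|\le1/10$. In particular, $P_j<\eta^2$ for all $1\le j\le J$.

Induction with Lemma B.1 gives

$$\operatorname{cut}(p_j)=1,\qquad\|\pi(p_j)-2^jy\|\le(2^j-1)/10.$$

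Hence $\|Y-x_t\|\le1/5$, and $\langle g,x_t\rangle\ge0.7$ whenever $\omega_g(Y)>0$.

Choose $n$ with $\operatorname{hat}(h_t(Y)-n)\ge1/2$. Regularity gives $\langle\tilde X_t,u_{t,n}\rangle\ge0.3$. Since $e_t=1$, inequality (11) yields $\langle w_t,u_{t,n}\rangle>2$. This contradicts $G_t<1$. ∎

## D Simulation of the Queries

For a complete $\theta$, let $n_t$ be the label carried by $w_t$ whose key has the largest first coordinate. Define

$$Z(\theta)=\sum_{t\le S}\max\{-37,\min\{n_t/M^6,37\}\}.$$

Set $Z(\theta)=0$ if $\theta$ is incomplete. Write $\bar x_t=\frac1N\sum_ix_{i,t}$.

**Lemma D.1.** *For every $Q$-query algorithm there is a randomized simulator whose only input is $(x_{i,t})$. It either fails or returns points $g_1,\dots,g_S$ with*

$$\|g_t\|\le3,\qquad|\langle g_t,\bar x_t\rangle|\ge\tau.$$

*Fix any admissible scores, and any means and vectors $\xi_{i,t}$ satisfying $\|v_t\|\le2$ and (8). Over the remaining randomness, the simulator can be coupled with the algorithm so that the following holds with probability $1-O(1/M)$. The simulator succeeds exactly when $\hat\theta$ is complete, and in that case*

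$$\Big|Z(\hat\theta)-\sum_ts_t(g_t)\Big|\le2S/M.$$

*Proof.* Treat the output as one more query. A query with $\operatorname{cut}(p_J)>0$ *touches* the $m+1$ cubes containing $Y$. In block $t$, it *uses* the labels $\lfloor h_t(Y)\rfloor$ and $\lfloor h_t(Y)\rfloor+1$.

Join any two cubes touched by the same query, and call the connected components *clusters*. Over all blocks, at most $M$ cubes, label uses, and triples $(t,g,n)$ occur. Centers in the same cluster are within $M^{-6}$ of each other.

Because $\sum_g\omega_g=1$, the answer to a query is determined by

- the differences $H_{t,g}-H_{t,g'}$ between touched cubes;
- the entries $X_{i,t,g,n}$ for touched cubes and used labels;
- the keys of the labels that the query carries.

The position of a used label relative to the heights $H_{t,g}$ of its cluster is determined by the differences within that cluster.

A *collision* occurs if a query uses a label that was used earlier in the same block by a query outside its current cluster. For now, stop the run at the first collision. We modify this run in three steps.

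**Step 1: freeze the coefficients.** When a label is first used, choose one cube $g^*$ touched by that query, by a fixed rule. In all entries of this label, replace $\langle g,x_{i,t}\rangle$ by $\langle g^*,x_{i,t}\rangle$.

Before a collision, $g$ and $g^*$ belong to one cluster. An entry therefore moves by at most $4\sigma M^{-6}\|u_{t,n}\|$. It also contains its own independent noise $\zeta'/d$, whose coordinates have standard deviation $1/(d\sqrt k)$.

At most $NM$ entries are read. The total variation cost is thus $O(NM\cdot\sigma M^{-6}d\sqrt k)=O(1/M)$.

**Step 2: remove the keys that cannot be learned.** Call a used label *strong* if $|\langle g^*,\bar x_t\rangle|\ge\tau$. Modify the run so that $G_t$ includes only strong labels used by earlier queries. The two runs agree until a query carries some other label. We bound the probability of this event in the modified run, conditionally on $H$.

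The key of a previously unused label is independent of the query. For a used label that is not strong, the run depends on the key $u$ only through

$$f_iu+\frac b{4R}+\sigma_1\zeta_i\quad(i\le N),\qquad f_i=\langle g^*,x_{i,t}\rangle.$$

The vector $f$ is chosen before these observations are read. Let $\bar f$ be its average. The signal-to-noise ratio in each coordinate is

$$\begin{aligned}f^\top\Big(\sigma_1^2I+\frac{\mathbf 1\mathbf 1^\top}{16R^2}\Big)^{-1}f&\le\frac{\|f-\bar f\mathbf 1\|^2}{\sigma_1^2}+16R^2\bar f^2\\&\overset{(a)}\le\frac{0.06^2+0.08^2}{R^2}=\frac1{100R^2},\end{aligned}$$

where (a) uses $|\bar f|<\tau$ and the bound $\|f-\bar f\mathbf 1\|\le12\sigma\sqrt{d/m}$ from (8).

The posterior mean of $u$ is therefore a centered Gaussian vector with covariance at most $I/(100R^2k)$. Its norm is at most $1/(4R)$, except with probability $e^{-k/2}$. Given the run so far, the remainder of $u$ is a centered Gaussian vector with covariance at most $I/k$.

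A query has $\|w_t\|\le2R$ after the radial map. It thus carries this label with probability at most $e^{-k/2}+e^{-k/(32R^2)}$. The same bound holds for unused labels. A union bound over labels, blocks, and queries gives $O(1/M)$.

The modified run can now be generated from $(x_{i,t})$ and the differences of $H$ within clusters. Whenever a label is new to its cluster, draw fresh $u$, $b$, and $(\zeta_i)$. Whenever an entry is new, draw fresh $\zeta'$. Let this procedure continue even after a collision, resolving duplicate labels by a fixed rule.

**Step 3: remove the scores.** Fix the internal randomness of this procedure. A transcript prescribes the differences of $H$ within each cluster of each block. Its probability is

$$\prod_{\mathcal C}\frac{\nu_{\mathcal C}}{M^{5|\mathcal C|}},$$

where $\nu_{\mathcal C}$ counts the common integer offsets that put every $U_{t,g}$ of the cluster in $\{1,\dots,M^5\}$. Given the transcript, these offsets are independent and uniform.

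With probability $1-O(1/M)$, every touched $U_{t,g}$ is at least $M^3$ away from both endpoints. On this event, all $\nu_{\mathcal C}\ge M^3$ at all times. Given any transcript with this property, two label uses in different clusters coincide with probability at most $M^{-3}$. There are at most $M^2$ pairs, so collisions have probability $O(1/M)$. This also accounts for stopping the original run.

Within a cluster, $\lfloor M^6s_t(g)\rfloor$ varies by at most $25$. Replacing every score by zero therefore changes each $\nu_{\mathcal C}$ by at most $25$. A transcript with all $\nu_{\mathcal C}\ge M^3$ retains at least a fraction $(1-25/M^3)^M$ of its probability. The total variation cost is again $O(1/M)$.

The simulator is this procedure with zero scores. It succeeds if the output carries a strong label in every block. It then selects labels by the first coordinates of their keys and returns the corresponding cubes $g^*$.

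In the original run, a label first used at $g^*$ is within $M^5+O(1)$ of $M^6s_t(g^*)$. This gives the stated bound on $Z$. ∎

## E Proof of Theorem 4.2

### E.1 Complete Outputs Violate Privacy

Draw the means, the vectors $\xi_{i,t}$ for $0\le i\le N$, and an independent uniform index $I\in\{1,\dots,N\}$. Choose the scores

$$s_t(g)=\langle g,v_t\rangle\langle g,\xi_{I,t}\rangle.$$

If $\|v_t\|>2$ or $\|\xi_{I,t}\|>2$, set $s_t=0$ instead. These scores satisfy the bounds required in Appendix B.3.

Let $\mathcal D=(z_1,\dots,z_N)$, and obtain $\mathcal D'$ by replacing $z_I$ with $z_0$. Both sets use the same loss $\ell$, so their tuples of losses are adjacent. Given $I$ and the population, $\mathcal D'$ is an i.i.d. training set.

**Lemma E.1.** *Under (4), $\Pr\{\mathcal A(\mathcal D')\text{ is complete}\}<0.4$.*

*Proof.* Suppose otherwise. Run the simulator on the vectors $x_{i,t}$ of $\mathcal D$, and let

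$$Z_*=\mathbf 1\{\text{success}\}\sum_t\langle g_t,v_t\rangle\langle g_t,\xi_{I,t}\rangle.$$

Define $Z_*'$ in the same way from the simulator run on $\mathcal D'$, keeping the same $\xi_{I,t}$. The two simulator inputs have the same distribution. By Lemma D.1, the success probability is at least $1/3$, and

$$\mathbb E|Z(\mathcal A(\mathcal D))-Z_*|+\mathbb E|Z(\mathcal A(\mathcal D'))-Z_*'|=O(S/M).\tag{12}$$

The norm conditions of that lemma fail with probability $O(M^{-2})$. This event contributes $O(S/M)$ to (12) by Cauchy–Schwarz.

*Target present.* Put $\kappa=\sigma^2/(N+\sigma^2)$. By (5), $\sigma^2/(2N)\le\kappa\le1/2$. Given the simulator's input and randomness,

$$v_t\sim\mathcal N\big((1-\kappa)\bar x_t,\ \kappa I_m/m\big).$$

The index $I$ is independent of all these variables. Averaging over it replaces $\xi_{I,t}$ by $(\bar x_t-v_t)/\sigma$. On success, the conditional expectation of the $t$-th term is therefore

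$$\frac\kappa\sigma\Big((1-\kappa)\langle g_t,\bar x_t\rangle^2-\frac{\|g_t\|^2}m\Big)\overset{(a)}\ge\frac{\kappa\tau^2}{4\sigma}\ge\frac{\sigma\tau^2}{8N},$$

where (a) uses $|\langle g_t,\bar x_t\rangle|\ge\tau$ and $m\ge36/\tau^2$. Consequently,

$$\mathbb EZ_*\ge\frac{S\sigma\tau^2}{24N}=\frac{C_*}{24}\,\epsilon\sqrt{S/m}.\tag{13}$$

*Target absent.* The vectors $\xi_{I,t}$ are independent of the means and of the simulator run on $\mathcal D'$. Hence

$$\mathbb EZ_*'=0,\qquad\mathbb E(Z_*')^2\le81S/m.$$

Condition on the population and both training sets, apply (2) to $Z$, and average. Privacy is needed only when the population is good and both sets are typical, since the complement contributes $O(S/M)$. Together with (12), this gives

$$\mathbb EZ_*\le18\epsilon\sqrt{S/m}+74S\delta+O(S/M)\overset{(b)}=O\big(\epsilon\sqrt{S/m}\big),$$

where (b) uses $\delta\le1/N$ and (5). The implied constant does not depend on $C_*$. For large $C_*$, this contradicts (13). ∎

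### E.2 Rescaling

By averaging, there is a fixed good population for which, with probability at least $1/2$, an i.i.d. training set is typical and the output is incomplete.

Since $\ell$ is affine in $z$, both $L$ and $L_{\mathcal D}$ then have the form $\ell(\cdot;z)$ with $z$ regular. By Lemma C.1, both gradient norms at the output exceed $\gamma_0$.

Condition (4) gives $\sqrt S\le1/(\varrho\sqrt S)$. By Lemma B.4, there is a single number $P\le\mathcal P$, independent of $S$, with $\gamma_0\ge1/P$ and the following properties.

- Both $L$ and a typical $L_{\mathcal D}$ are $P$-smooth and have initial gap at most $PS$.
- The quantity $P/(\varrho\sqrt S)$ bounds $\|\nabla L\|$, the noise level $2(\mathbb E\|\Delta\|^2)^{1/2}$, and the Lipschitz and smoothness constants of every loss in a typical training set.

Replace $\ell(\theta;z)$ by $ab\,\ell(\theta/b;z)$, where $a=r\varrho\sqrt S/P$ and $b>0$ is chosen below. The gradient noise is Gaussian, and $\mathbb E\|\Delta\|^2\le r^2/4$. Thus Assumptions 3.3 and 3.4 hold, and typical sample losses are $r$-Lipschitz. With probability at least $1/2$, both squared gradient norms at the output are at least

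$$a^2/P^2=r^2\varrho^2S/P^4.\tag{14}$$

**Part (i).** Take $b=aP/\beta$ and $S=\lfloor\sqrt{\beta F}/(r\varrho)\rfloor$. The hypotheses of the theorem give (4). The population loss is $\beta$-smooth, and its gap is at most

$$abPS=r^2\varrho^2S^2/\beta\le F.$$

The bound (14) is at least $r\sqrt{\beta F}\varrho/(2P^4)$.

**Part (ii).** Take $b=r/\beta$ and $S=\lfloor(\beta F/(r^2\varrho))^{2/3}\rfloor$. Again (4) holds. The population loss and all typical sample losses are $\beta$-smooth. Both gaps are at most

$$abPS=r^2\varrho S^{3/2}/\beta\le F.$$

The bound (14) is at least $(\sqrt{r\beta F}\varrho)^{4/3}/(2P^4)$. Taking square roots completes the proof. ∎
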